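# Evolution with Drifting Targets at a Nearly Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Kanade, Valiant and Vaughan proved that every evolvable class can be evolved quasi-monotonically while its target drifts at some inverse polynomial rate. Given a learner that makes $q$ correlational queries of tolerance $\tau$, they maintain performance $1-\epsilon$ at a drift rate below $\epsilon\tau/(4q)$. We raise this rate to $\Omega(\tau/q)$ for every distribution, and to $\Omega(\tau/q+\tau^2)$ for every efficiently samplable one. Under a mild condition on how the tolerance depends on the accuracy, the latter rate becomes

$$\Omega\left(\frac{\tau}{q}+\frac{\tau^2}{\epsilon\log(2/\epsilon)}\right).$$

The second term does not depend on the number of queries. Our algorithms work in the original Boolean model, start from an arbitrary representation, use one representation class for all $\epsilon$, and are quasi-monotonic.

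We also show that this rate is optimal up to polylogarithmic factors. Whenever $q$ and $\epsilon/\tau$ are at least $\log^4 n$, there is a class with such a learner that no evolution algorithm with independently sampled performance estimates can track at rate $(\tau/q+\tau^2/\epsilon)\log^4 n$.

## 1 Overview

In Valiant's model of evolution [15], a hypothesis is repeatedly replaced by one of its mutations, selected by empirical agreement with a target function. Feldman [4] showed that the classes that can be evolved in this way are those that can be learned from correlational statistical queries (CSQs). Kanade, Valiant and Vaughan [11] allowed the target to change on a set of probability $\Delta$ in each generation. Their main result (Theorems 13 and 14 there) is that every evolvable class remains evolvable for some inverse polynomial $\Delta$, by an algorithm whose performance never falls far below its initial value.

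Their proof simulates a CSQ learner over and over. If the learner makes $q$ threshold queries of tolerance $\tau$, the simulation is allotted more than $2q$ generations, and the guaranteed drift rate is less than $\epsilon\tau/(4q)$. For hyperplanes and conjunctions they obtain much better rates from algorithms designed for those classes. This leaves open how much drift a general transformation can resist.

We answer this question up to polylogarithmic factors. Our main result, Theorem 3, gives two transformations.

- The first resists drift $\tau/(10q)$ after $4q+4$ generations, over any distribution.
- The second resists drift $\Omega(\tau^2)$ after $O(1/\tau^2)$ generations, however many queries the learner makes. If the learner is *regular*, it resists drift $\Omega(\tau^2/(\epsilon\log(2/\epsilon)))$ after $O(\epsilon/\tau^2)$ generations. Every learner with a tolerance of the form $\epsilon^k/\mathrm{poly}(n)$, $k\ge1$, is regular.

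The second transformation is the more substantial one. It guesses the answers to all of the learner's queries, and uses selection to check the whole transcript in six generations. A wrong guess is used to improve an estimate of where the current hypothesis errs. As the hypothesis improves, this error set shrinks, and each wrong guess yields more progress.

Theorem 9 shows that neither term can be improved by more than a polylogarithmic factor, even with unlimited computation. In Section 5 we apply the transformation to specific classes. It raises the rate in [11] for conjunctions from $\Omega(\epsilon^2)$ to $\Omega(\epsilon/\log(2/\epsilon))$, and it matches their rate for hyperplanes up to a logarithm. It also gives a dimension-free rate for large-margin hyperplanes over any samplable distribution.

There are three qualifications. The second transformation needs to sample the distribution, or else to receive polynomial advice about it. For learners that are not regular, a gap of up to $1/\epsilon$ remains between our bounds, apart from logarithms. Finally, [11] allows mutations to be scored on one common sample or on independent samples. Our algorithms work under both conventions, while the lower bound is proved under the second.

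**Earlier work.** We know of no later improvement of the general rate in [11]. Encoding a query as a small perturbation of the hypothesis is due to Feldman [4], and keeping a good hypothesis in place during the simulation is due to [11].

The idea of running a learner against a guess of the target, and correcting the guess along a query that refutes it, comes from Feldman's characterization of statistical query learning [5]. He uses it to obtain monotone evolution under quadratic loss, with progress of order $\tau^2$ per correction. That loss gives selection more information than it has in the Boolean model. Non-linear losses are also used in [6] and, with drift, in [14]. Kanade [10] reduces the number of generations by adding recombination to the model.

Our correction rule combines standard tools: a relative entropy potential for query answering [7] (see [3] for changing data), a linear multiplicative update [2], and projection to follow a moving comparator [9]. The lower bound combines the statistical query hardness of parities [12, 1] with an idea from Maurer's bounded storage model [13].

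Proofs not given in the body are in the appendix.

## 2 The Model of Evolution

### 2.1 Basic Definitions

Let $\mathcal C$ be a class of functions $\mathcal X\to\{-1,1\}$ and let $\mathcal D$ be a distribution on $\mathcal X$, both indexed by a complexity parameter $n$. Write

$$\langle\phi,\psi\rangle=\mathrm E_{\mathcal D}[\phi\psi],\qquad \mathrm{Perf}_f(r)=\langle f,r\rangle,\qquad \mathrm{err}(f,h)=\Pr_{\mathcal D}[f\ne h].$$

As in [4, 11], a function $r:\mathcal X\to[-1,1]$ stands for the randomized Boolean function with mean $r(x)$ at $x$. Our algorithms describe such functions by circuits with rational outputs. We write $\log$ for $\log_2$. Unless stated otherwise, "polynomial" means polynomial in $n$ and $1/\epsilon$, where $0<\epsilon<1$.

### 2.2 Variation and Selection

An evolution algorithm $\mathcal E=(\mathcal R,\mathrm{Neigh},\mu,t,s)$ has a representation class $\mathcal R$. For each $r\in\mathcal R$ and $\epsilon$ it specifies:

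- a possibly random neighborhood $\mathrm{Neigh}(r,\epsilon)\subseteq\mathcal R$ of polynomial size, containing $r$;
- a distribution $\mu$ that gives each neighbor at least inverse polynomial probability;
- a tolerance $t(r,\epsilon)$ lying between two inverse polynomials;
- a polynomial sample size $s$.

Step $i$ produces $r_{i+1}$ from $r_i$ under a target $f_i$. Each neighbor $r$ receives an empirical performance $v(r)$, the average of $f_i(x)r(x)$ over $s$ examples. It is *beneficial* if $v(r)\ge v(r_i)+t$, and *neutral* if $|v(r)-v(r_i)|<t$. The survivor $r_{i+1}$ is drawn with probability proportional to $\mu$ from the beneficial neighbors, or from the neutral ones if none is beneficial.

Our class $\mathcal R$ does not depend on $\epsilon$, so it contains representations of all lengths. All components run in time polynomial in $n$, $1/\epsilon$ and the length of the current representation. That length stays bounded forever by a polynomial in $n$, $1/\epsilon$ and the length of $r_0$.

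### 2.3 Drift and Monotonicity

A sequence $f_0,f_1,\ldots\in\mathcal C$ is *$\Delta$-drifting* if $\mathrm{err}(f_i,f_{i+1})\le\Delta$ for all $i$. For every $\phi:\mathcal X\to[-1,1]$ we then have

$$|\langle f_i,\phi\rangle-\langle f_j,\phi\rangle|\le2\Delta|i-j|.\tag{1}$$

**Definition 1 (Resistance to drift [11]).** $\mathcal E$ *resists drift $\Delta$ after $g$ generations* if for every $r_0\in\mathcal R$, every $\Delta$-drifting sequence and every $j\ge g$, we have $\mathrm{Perf}_{f_j}(r_j)\ge1-\epsilon$ with probability at least $1-\epsilon$.

A class is *evolvable* if this can be achieved with $\Delta=0$ and polynomial $g$.

**Definition 2 ($\delta$-quasi-monotonicity).** Such an algorithm is *$\delta$-quasi-monotonic* if for every $r_0$, every $\Delta'\ge0$ and every $\Delta'$-drifting sequence, with probability at least $1-\epsilon$,

$$\mathrm{Perf}_{f_j}(r_j)\ge \mathrm{Perf}_{f_i}(r_i)-\delta-2\Delta'(j-i)\qquad\text{for all }0\le i\le j\le g.$$

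By (1), the last term is the loss that drift could inflict on a hypothesis that never changes. Quasi-monotonicity as defined in [11] is the case $\Delta'=0$, $i=0$, $\delta=\epsilon$.

## 3 Resistance to Faster Drift

### 3.1 Learning from Correlational Queries

A *threshold query* is a pair $(\phi,\theta)$ with $\phi:\mathcal X\to[-1,1]$ and $\theta\in[-1,1]$. With tolerance $\tau$, the answer 1 is valid for $f$ if $\langle f,\phi\rangle>\theta-\tau$. The answer 0 is valid if $\langle f,\phi\rangle<\theta+\tau$. These are the $\mathrm{CSQ}_>$ queries of [4, 11].

A *learner* $\mathcal A$ for $\mathcal C$ over $\mathcal D$ is a possibly randomized algorithm with an error parameter $\alpha\in(0,1/8]$. It makes at most $q_\alpha\ge1$ threshold queries of tolerance $\tau_\alpha\le\alpha$. For every $f\in\mathcal C$ and every oracle giving valid answers, with probability at least $1-\alpha$ it outputs a Boolean circuit $h$ with $\mathrm{err}(f,h)\le\alpha$. Its running time and $1/\tau_\alpha$ are polynomial in $n$ and $1/\alpha$. By adding a clock, we may assume that it respects its resource bounds and outputs a Boolean circuit even when the answers are invalid.

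Feldman [4] proved that a class is evolvable over $\mathcal D$ if and only if it is efficiently CSQ learnable over $\mathcal D$, and that threshold queries suffice. Thus every evolvable class has a learner.

Let $\alpha_*$ be the largest power of two not exceeding $\epsilon/16$, and put

$$\mathcal S=\{1/8,1/16,\ldots,\alpha_*\},\qquad q=q_{\alpha_*},\qquad\tau=\tau_{\alpha_*}.$$

We call $\mathcal A$ *regular* if $\tau_\alpha\ge\tau\sqrt{\alpha/\alpha_*}$ for all $\alpha\in\mathcal S$.

**Theorem 3.** *Let $\mathcal A$ be a learner for $\mathcal C$ over $\mathcal D$, and let $\delta$ be any inverse polynomial. Each of the following guarantees is achieved by a $\delta$-quasi-monotonic evolution algorithm whose representation class does not depend on $\epsilon$.*

*(a) It resists drift $\tau/(10q)$ after $4q+4$ generations.*

*(b) If $\mathcal D$ is efficiently samplable, it resists drift*

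$$\Omega\left(\min_{\alpha\in\mathcal S}\frac{\tau_\alpha^2}{\alpha\log(1/\alpha)}\right)\quad\text{after}\quad O\left(\sum_{\alpha\in\mathcal S}\frac{\alpha^2\log(1/\alpha)}{\tau_\alpha^2}\right)\text{ generations.}$$

*In particular, for samplable $\mathcal D$, drift $\Omega(\tau^2)$ can always be resisted after $O(1/\tau^2)$ generations. If $\mathcal A$ is regular, drift $\Omega(\tau^2/(\epsilon\log(2/\epsilon)))$ can be resisted after $O(\epsilon/\tau^2)$ generations. All implied constants are absolute.*

Choosing the better of (a) and (b) gives the rates in the abstract. In (a), $\delta+2\Delta g\le\epsilon$ whenever $\delta\le\epsilon/2$, so this part already implies Theorems 13 and 14 of [11].

### 3.2 Outline of the Reduction

We first show that evolution can carry out two kinds of instruction, each in two generations. A *probe* asks for any function in a list whose correlation with the target exceeds a threshold. An *offer* proposes a new hypothesis, which is adopted only if it is an improvement. These suffice for part (a).

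For part (b), we show that three probes can check any polynomial list of predicted correlations. We use this check to turn a hypothesis of error $8\alpha$ into one of error $3\alpha$ before the target has moved by $\alpha$. The algorithm descends through the scales in $\mathcal S$ and then repeats the last one forever. If it runs out of time at any scale, it returns to the top. This lets it recover both from an arbitrary start and from rare sampling failures.

### 3.3 Construction of the Evolutionary Algorithm

A *controller* has a memory $\sigma$ of fixed polynomial length. The memory determines an instruction in deterministic polynomial time. Given a response, a randomized polynomial-time *update* produces the next memory. Any string that violates the controller's format or size bounds is read as a fixed initial memory $\sigma_0$. There are two instructions.

- $\mathrm{Probe}(\phi_1,\ldots,\phi_m;\theta)$, where $\phi_k:\mathcal X\to[-1,1]$ and $0\le\theta\le2$. The response is an index or $\bot$. A response $k$ has *slack $\kappa$ for $f$* if $\langle f,\phi_k\rangle\ge\theta-\kappa$. The response $\bot$ has slack $\kappa$ if $\langle f,\phi_k\rangle\le\theta+\kappa$ for every $k$.
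- $\mathrm{Offer}(h)$, where $h$ is a Boolean circuit. The response is 1 or $\bot$, and our controllers ignore it.

Fix a controller, an inverse polynomial $\kappa\le1$ and a polynomial horizon $g$. Let $p\ge3$ be a polynomial upper bound on $m+2$, and set

$$b=\min\left\{\frac\delta2,\frac{\epsilon}{20n}\right\},\qquad \eta=\frac{\epsilon}{4gp},\qquad s=\left\lceil\frac{128}{b^2\kappa^2}\ln\frac{8gp}{\epsilon}\right\rceil.$$

The class $\mathcal R$ consists of all tuples $r=(H,a,\phi,\sigma,\rho)$, where $H$ and $\phi$ are circuits into $[-1,1]$, $a\in[0,1]$ is rational, and $\sigma,\rho$ are strings. The tuple computes $(1-a)H+a\phi$.

Suppose that $a=b$ and $\sigma$ has the prescribed length. Then $r$ is *ready* if $\rho$ is blank and $\phi$ is the zero circuit. It is *waiting* if $\rho$ is a possible response to the instruction of $\sigma$. Every other representation is *improper*.

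The neighborhood of $r$ consists of $r$, one *default*, and possibly some *candidates*, as follows. Here $\sigma'$ is the result of updating $\sigma$ with response $\rho$, using fresh coins.

| State of $r$ | Default | Candidates | Tolerance |
|---|---|---|---|
| improper | $(r,b,0,\sigma_0,\text{blank})$ | none | $2b$ |
| waiting | $(H,b,0,\sigma',\text{blank})$ | none | $2b$ |
| ready, probe | $(H,b,0,\sigma,\bot)$ | $(H,b,\phi_k,\sigma,k)$ for $k\le m$ | $b(\theta+\kappa/2)$ |
| ready, offer | $(H,b,0,\sigma,\bot)$ | $(h,b,0,\sigma,1)$ | $b$ |

In the first row, $r$ is used as a circuit. Every neighbor except the default has probability $\eta$, and the default has the rest.

All tolerances lie in $[b\kappa/2,3b]$. A representation that is ready or waiting has no improper neighbor, which gives the length bound of Section 2.2. So this is a valid evolution algorithm.

Call a step *good* if all empirical performances are within $b\kappa/8$ of their means, and the survivor is either beneficial or the default.

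**Lemma 4.** *For every $r_0$ and every $\Delta$-drifting sequence, steps $0,\ldots,g-1$ are all good with probability at least $1-\epsilon/2$. In that event the following hold up to time $g$.*

1. *One of $r_0,r_1$ is ready, and from then on steps alternate between executing an instruction and updating the memory. A probe executed at step $i$ receives a response with slack $\kappa$ for $f_i$.*
2. *If $h$ is offered at step $i<j$, then $\mathrm{Perf}_{f_j}(r_j)\ge\mathrm{Perf}_{f_i}(h)-4b-2\Delta(j-i)$.*
3. *If $i\le j$, then $\mathrm{Perf}_{f_j}(r_j)\ge\mathrm{Perf}_{f_i}(r_i)-2b-2\Delta(j-i)$.*

The point of the construction is that a probe is erased as soon as its response has been recorded, and that $H$ changes only through a beneficial mutation. Performance never has to be lowered gradually to prepare a restart.

One probe can *compare* $\phi$ with any threshold $\theta\in[-2,2]$. If $\theta\ge0$, issue $\mathrm{Probe}(\phi;\theta)$ and report "high" when the response is an index. If $\theta<0$, issue $\mathrm{Probe}(-\phi;-\theta)$ and report "high" when the response is $\bot$. Otherwise report "low". With slack $\kappa$, "high" implies $\langle f,\phi\rangle\ge\theta-\kappa$, and "low" implies $\langle f,\phi\rangle\le\theta+\kappa$.

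### 3.4 Checking Many Answers at Once

A probe tests a whole list against one nonnegative threshold. We need to test each function against its own predicted value, in both directions. To do so we first check the prediction of largest magnitude. We then subtract multiples of that function from the others, so that every prediction becomes zero.

**Lemma 5 (Audit).** *Let $0<\gamma\le1/3$, and let $(\phi_k,v_k)_{k\le m}$ be a list with $\phi_k:\mathcal X\to[-1,1]$ and $v_k\in[-1,1]$. There is an efficient procedure that uses three probes and either accepts, or rejects with an index $k$ and a sign $\xi$. If all three responses have slack $\gamma$ for $f$, then*

- *acceptance implies $|\langle f,\phi_k\rangle-v_k|\le11\gamma$ for all $k$;*
- *rejection implies $\xi(\langle f,\phi_k\rangle-v_k)\ge\gamma$.*

The list to be audited comes from running $\mathcal A$ against a guess $\psi$ of the target, as in [5]. We call this a *rehearsal*. It needs no access to the target, so it fits inside one memory update.

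**Lemma 6 (Rehearsal).** *Let $\mathcal D$ be efficiently samplable. Given $\psi:\mathcal X\to[-1,1]$, $\alpha\in\mathcal S$ and an inverse polynomial $\beta$, one can efficiently compute a list $(\phi_k,v_k)_{k\le m}$ and a Boolean circuit $h'$, of total size bounded by a polynomial that does not depend on $\psi$. For each $f\in\mathcal C$, with probability at least $1-\beta$, both of the following hold.*

1. *$|\langle\psi,\phi_k\rangle-v_k|\le\tau_\alpha/24$ for all $k$.*
2. *If $|\langle f,\phi_k\rangle-v_k|<\tau_\alpha$ for all $k$, then $\mathrm{err}(f,h')\le2\alpha$.*

### 3.5 Refining a Hypothesis

For $\alpha\in\mathcal S$ define

$$L_\alpha=2\log\frac1\alpha,\qquad G_\alpha=\frac{\tau_\alpha^2}{10^5\alpha},\qquad N_\alpha=\left\lfloor\frac{16\alpha L_\alpha}{G_\alpha}\right\rfloor+1,\qquad T_\alpha=8N_\alpha.$$

Since $\tau_\alpha\le\alpha$, we have $T_\alpha=\Theta(\alpha^2\log(1/\alpha)/\tau_\alpha^2)$.

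The controller for part (b) runs in *stages*. A stage has a scale $\alpha$ and a Boolean hypothesis $h$. It maintains a function $y:\mathcal X\to[\alpha,1+\alpha]$, initially the constant $\alpha$. One should think of $y-\alpha$ as an estimate of the indicator that $h$ is wrong. The corresponding guess of the target is

$$\psi_y=h\cdot(1+2\alpha-2y),$$

which takes values in $[-1,1]$. The stage repeats the following at most $N_\alpha$ times.

1. Rehearse with $\psi_y$ at scale $\alpha$, obtaining a list and a hypothesis $h'$. Audit the list with $\gamma=\tau_\alpha/12$.
2. If the audit accepts, offer $h'$. Then begin a new stage with hypothesis $h'$ and scale $\max\{\alpha/2,\alpha_*\}$. In this case we say that the stage *succeeds*.
3. If the audit rejects with $(k,\xi)$, put $\phi=\xi\phi_k$ and replace $y$ by

$$y'=\mathrm{clip}_{[\alpha,1+\alpha]}\big(y\,(1-\lambda h\phi)\big),\qquad\lambda=\frac{\tau_\alpha}{960\alpha}.\tag{2}$$

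Here clipping moves each value to the nearest point of the interval. After $N_\alpha$ rejections, the controller begins a new stage with hypothesis $h\equiv1$ and scale $1/8$.

The memory holds $\alpha$, $h$, fewer than $N_\alpha$ corrections $\phi$, the latest rehearsal, and the progress of its audit. The corrections determine $y$ and allow it to be evaluated efficiently. By Lemma 6, all these items have a fixed polynomial size bound. When steps are good, a stage ends within $6N_\alpha+2\le T_\alpha$ steps, from any state of the memory.

To measure progress, let

$$K(u,y)=u\ln(u/y)-u+y,\qquad u_f=\alpha+\mathbb I[f\ne h],\qquad \Phi(f,y)=\mathrm E_{\mathcal D}[K(u_f,y)].$$

**Lemma 7.** *For Boolean $f,f'$ and $y:\mathcal X\to[\alpha,1+\alpha]$, the following hold.*

1. *$\Phi(f,y)\ge0$, and $\Phi(f,\alpha)\le L_\alpha\,\mathrm{err}(f,h)$.*
2. *$|\Phi(f,y)-\Phi(f',y)|\le L_\alpha\,\mathrm{err}(f,f')$.*
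3. *Suppose $\mathrm{err}(f,h)\le9\alpha$, $|\phi|\le1$ and $\langle f-\psi_y,\phi\rangle\ge\tau_\alpha/24$. Then the update (2) satisfies $\Phi(f,y')\le\Phi(f,y)-G_\alpha$.*

Thus a correction gains order $\tau_\alpha^2/\alpha$, while a generation of drift costs only $O(\Delta\log(1/\alpha))$. This comparison determines the rate. We set

$$\Delta=\min_{\alpha\in\mathcal S}\frac{\alpha}{T_\alpha},\qquad \kappa=\min_{\alpha\in\mathcal S}\frac{\tau_\alpha}{24},\qquad T=\sum_{\alpha\in\mathcal S}T_\alpha,\qquad g=3T+1,\qquad\beta=\frac{\epsilon}{2g}.\tag{3}$$

Call a rehearsal *good* if both conclusions of Lemma 6 hold for the target in force at the step after the update that performs it. When steps are good, this is the step at which its audit begins.

**Lemma 8.** *With the parameters (3), consider a stage at scale $\alpha$ that is run from its beginning, with all steps and rehearsals good.*

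1. *If it succeeds, then $h'$ has error at most $3\alpha$ with respect to the current target, both when it is offered and when the next stage begins.*
2. *If $h$ has error at most $8\alpha$ when the stage begins, then the stage succeeds.*

The first assertion makes no assumption about $h$. This is what allows recovery from an arbitrary memory.

### 3.6 Proof of the Main Theorem

**Proof of Theorem 3.** In both parts, Lemma 4(3) gives $\delta$-quasi-monotonicity because $2b\le\delta$. It suffices to prove the performance guarantee at time $g$ from an arbitrary $r_0$. For a later time $j$, we condition on $r_{j-g}$ and apply the same argument. Note that $4b\le\epsilon/5$.

*(a)* Let $\Delta=\tau/(10q)$, $\kappa=\tau/2$ and $g=4q+4$. The controller repeatedly runs $\mathcal A$ with error parameter $\alpha_*$ and fresh coins, padding each run to exactly $q$ queries. It answers each query by a comparison, reading "high" as 1, and then offers the output. Its memory consists of the coins and the answers so far.

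Suppose the first $g$ steps are good. A run with fresh coins begins at some step $i\le2q+3$, and its output $h$ is offered at step $i+2q<g$. By (1), every response in this run has slack at most $\kappa+4q\Delta<\tau$ for $f_i$. Hence all answers are valid for the single target $f_i$.

The responses depend on the coins of $\mathcal A$ only through its queries. They therefore define a valid oracle for $f_i$, once we substitute valid answers for any invalid ones. No substitution occurs when the steps are good. So with probability at least $1-\epsilon/2-\alpha_*\ge1-\epsilon$, the steps are good and $\mathrm{err}(f_i,h)\le\alpha_*$. Lemma 4(2) and (1) then give

$$\mathrm{Perf}_{f_g}(r_g)\ge1-2\alpha_*-4b-2\Delta g\ge1-4\alpha_*-4b\ge1-\epsilon.$$

*(b)* Use the controller of Section 3.5 with the parameters (3). These have the orders of magnitude claimed. The target sequence is fixed in advance and each rehearsal uses fresh coins. Hence, with probability at least $1-\epsilon/2-g\beta=1-\epsilon$, all steps and rehearsals before time $g$ are good. Assume this event.

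Call a stage *sound* if its hypothesis initially has error at most eight times its scale. By Lemma 8(1), a stage that is run from its beginning and succeeds is followed by a sound stage, since $3\alpha\le8(\alpha/2)$. A stage that does not succeed is followed by one of scale $1/8$, which is always sound.

The stage in progress at the start is over by step $1+T$, and the next is over by step $1+2T$. Every subsequent stage is sound, and so succeeds by Lemma 8(2). The scale therefore halves until it reaches $\alpha_*$, where it stays. An offer at scale $\alpha_*$ is made before step $g=1+3T$, and from then on such offers are at most $T_{\alpha_*}$ steps apart.

Let $i<g$ be the step of the last such offer. Then $\Delta(g-i)\le\Delta T_{\alpha_*}\le\alpha_*$. Lemmas 8(1) and 4(2) give

$$\mathrm{Perf}_{f_g}(r_g)\ge1-6\alpha_*-4b-2\alpha_*\ge1-\epsilon.$$

It remains to derive the two special cases. We may always run $\mathcal A$ with parameter $\alpha_*$ at every scale, so that $\tau_\alpha=\tau$. This gives $\Delta=\Omega(\tau^2)$ and $g=O(1/\tau^2)$. If $\mathcal A$ is regular, then $\tau_\alpha^2/\alpha\ge\tau^2/\alpha_*$ for all $\alpha\in\mathcal S$. This gives $\Delta=\Omega(\tau^2/(\epsilon\log(2/\epsilon)))$ and

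$$g=O\Big(\frac{\alpha_*}{\tau^2}\sum_{\alpha\in\mathcal S}\alpha\log\frac1\alpha\Big)=O(\epsilon/\tau^2).\qquad\blacksquare$$

Part (a) uses no information about $\mathcal D$. It therefore holds for a family of distributions whenever $\mathcal A$ does.

Part (b) uses $\mathcal D$ only to estimate inner products of circuits of a fixed polynomial size. By Hoeffding's inequality and a union bound, some sample of polynomial size is accurate for all such pairs. With that sample as advice for the given $n$ and $\epsilon$, part (b) holds for every distribution.

## 4 Limits on Resistance to Drift

We now show that the rate in Theorem 3 is essentially the best that the parameters of the learner can guarantee. In this section each neighbor is scored on its own independent sample.

**Theorem 9.** *Let $q=q(n)$, $\tau=\tau(n)$ and $\epsilon=\epsilon(n)\le1/8$ be efficiently computable, with $q$, $1/\tau$ and $1/\epsilon$ bounded by polynomials in $n$. Suppose that $Q=\min\{q,\epsilon/\tau\}\ge\log^4n$. There is an evolvable class $\mathcal C$, over the uniform distribution on a cube of dimension $\mathrm{poly}(n)$, with the following properties for large $n$.*

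1. *$\mathcal C$ has a deterministic learner that, at every scale $\alpha\in\mathcal S$, makes at most $q$ queries of tolerance $\tau\alpha/\alpha_*$. In particular, the learner is regular.*
2. *Let*
$$\Delta=\frac{\tau}{Q}\log^4n=\max\left\{\frac\tau q,\frac{\tau^2}\epsilon\right\}\log^4n.$$
*For every evolution algorithm, every $r_0$ and every polynomial $g$, there is a $\Delta$-drifting sequence for which $\Pr[\mathrm{Perf}_{f_g}(r_g)\ge1-\epsilon]\le n^{-\omega(1)}$.*

*The second property uses only that neighborhoods and samples have polynomial size. The algorithm may have unlimited computation and may choose its own $r_0$.*

In the construction, good performance requires knowing a short secret. The secret is written on a small part of the domain, masked by a parity. The key of that parity consists of a few blocks of a large table, and a short pointer says which blocks. A learner facing a fixed target reads the pointer, then the blocks, and then the secret.

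Under drift, the pointer and the table are both gradually overwritten. Selection conveys only $O(\log n)$ bits per generation. The pointer therefore changes before the blocks it names can be read, and the table changes before enough of it can be read in advance.

One consequence concerns small classes. Take $\epsilon=1/8$, $q=\lceil\log^4n\rceil$ and $\tau=n^{-k}$ for any constant $k\ge1$. The construction gives an evolvable class with $\log|\mathcal C|=\mathrm{polylog}(n)$ that cannot be tracked at rate $n^{-k}$. By contrast, a learner that sees labeled examples can track such a class to constant error at an inverse polylogarithmic rate [8].

## 5 Evolving Hyperplanes and Conjunctions

To apply Theorem 3(b), we need only bound the tolerance of a learner.

**Corollary 10.** *The following classes can be evolved $\delta$-quasi-monotonically, for any inverse polynomial $\delta$, with the stated guarantees.*

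1. *Conjunctions over the uniform distribution, resisting drift $\Omega(\epsilon/\log(2/\epsilon))$ after $O(\log^2(2/\epsilon))$ generations.*
2. *Homogeneous hyperplanes over a spherically symmetric distribution on $\mathbb R^n\setminus\{0\}$, resisting drift $\Omega(\epsilon/(n\log(2/\epsilon)))$ after $O(n\log^2(2/\epsilon))$ generations.*
3. *Hyperplanes $\mathrm{sign}(\mathbf w\cdot x)$ over any fixed efficiently samplable distribution on $[-1,1]^n$, where $\|\mathbf w\|_1=1$ and $|\mathbf w\cdot x|\ge\Gamma\ge1/\mathrm{poly}(n)$ on the support. Here the algorithm resists drift $\Omega(\epsilon\Gamma^2/\log(2/\epsilon))$ after $O(\Gamma^{-2}\log^2(2/\epsilon))$ generations.*

For conjunctions, [11] obtains drift $\epsilon^2/144$ after $144/\epsilon^2$ generations. For spherically symmetric distributions it obtains drift $\Omega(\epsilon/n)$ after $O(n/\epsilon)$ generations, so our rate is smaller by a logarithm while our convergence is faster. The algorithms in [11] use much more natural representations than ours. As there, we ignore the finite precision of real inputs.

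## A Additional Proofs

### A.1 Proof of Lemma 4

Condition on the history before a step. By Hoeffding's inequality, one estimate errs by more than $b\kappa/8$ with probability at most $2\exp(-sb^2\kappa^2/128)\le\epsilon/(4gp)$. So all estimates are accurate except with probability $\epsilon/(4g)$, whether or not they share a sample. Differences of performance are then accurate to within $b\kappa/4$.

In this event the default is neutral. Indeed, at a ready representation it computes the same function as $r$, and the tolerance is at least $b\kappa/2$. Elsewhere it differs from $r$ by at most $b$ pointwise, and the tolerance is $2b$. If nothing is beneficial, the default is therefore chosen with probability at least $1-p\eta=1-\epsilon/(4g)$. A union bound over $g$ steps gives the probability claimed.

*Part 1.* The alternation follows from the table. At a probe executed at step $i$, candidate $k$ has true advantage $b\langle f_i,\phi_k\rangle$. If it is beneficial, then $\langle f_i,\phi_k\rangle\ge\theta+\kappa/4$. If it is not, then $\langle f_i,\phi_k\rangle\le\theta+3\kappa/4$. A good step returns $k$ only in the first case, and returns $\bot$ only if the second case holds for every $k$.

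*Parts 2 and 3.* Let $H_i$ be the first component of $r_i$ if $r_i$ is ready or waiting, and let $H_i=r_i$ otherwise. Put $B_i=(1-b)H_i$. Then $|r_i-B_i|\le b$ pointwise.

The function $B_i$ changes only when an offered candidate is beneficial. Its true advantage is then at least $b-b\kappa/4>0$. Thus $\langle f_i,B_{i+1}\rangle\ge\langle f_i,B_i\rangle$ at every step. With (1), this gives, for $i<j$,

$$\mathrm{Perf}_{f_j}(r_j)\ge\langle f_j,B_j\rangle-b\ge\langle f_i,B_{i+1}\rangle-b-2\Delta(j-i).$$

Part 3 follows from $\langle f_i,B_{i+1}\rangle\ge\langle f_i,B_i\rangle\ge\mathrm{Perf}_{f_i}(r_i)-b$.

If $h$ is offered at step $i$, then either it is adopted, or its candidate has true advantage at most $5b/4$. In both cases

$$\langle f_i,B_{i+1}\rangle\ge(1-b)\langle f_i,h\rangle-5b/4\ge\langle f_i,h\rangle-3b,$$

which proves part 2. ∎

### A.2 Proof of Lemma 5

Write $d_k=\langle f,\phi_k\rangle-v_k$, and choose $j$ to maximize $|v_j|$. Choose $c_k\in[-1,1]$ with $v_k=c_kv_j$, taking $c_k=0$ if $v_j=0$. Then

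$$\langle f,\phi_k-c_k\phi_j\rangle=d_k-c_kd_j.$$

The first two probes compare $\xi\phi_j$ with $\xi v_j+2\gamma$, for $\xi=1$ and $\xi=-1$. The third has threshold $3\gamma$ and lists the $2m$ functions $\xi(\phi_k-c_k\phi_j)/2$.

If a comparison reports "high" for the sign $\xi$, then $\xi d_j\ge\gamma$, and we reject with $(j,\xi)$. Otherwise $|d_j|\le3\gamma$, and we consult the third response.

If it names $(k,\xi)$, then $\xi(d_k-c_kd_j)\ge4\gamma$. Hence $\xi d_k\ge\gamma$, and we reject with $(k,\xi)$. If it is $\bot$, then $|d_k-c_kd_j|\le8\gamma$ for all $k$. Hence $|d_k|\le11\gamma$ for all $k$, and we accept. ∎

### A.3 Proof of Lemma 6

Run $\mathcal A$ with error parameter $\alpha$ independently $\lceil\log(2/\beta)\rceil$ times. On a query $(\phi,\theta)$, use fresh samples from $\mathcal D$ to obtain an estimate $v\in[-1,1]$ of $\langle\psi,\phi\rangle$, rounded to $O(\log(1/\tau_\alpha))$ bits. Add $(\phi,v)$ to the list, and answer 1 exactly when $v\ge\theta$. Also add each output hypothesis to the list, with its own estimate. Let $h'$ be the output with the largest estimate.

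Every listed function is produced by $\mathcal A$, which gives the size bound. Polynomially many samples make conclusion 1 hold with probability at least $1-\beta/2$.

Fix $f$. The answer above is valid for $f$ whenever $|\langle f,\phi\rangle-v|<\tau_\alpha$. Consider the oracle that gives this answer when the inequality holds, and gives the true comparison otherwise. It is a valid oracle. Against it, with probability at least $1-\beta/2$, at least one of the runs outputs a hypothesis $h''$ with $\mathrm{err}(f,h'')\le\alpha$.

Couple these runs with the rehearsal by using the same coins and samples. If the premise of conclusion 2 holds, the runs coincide. Since $h'$ has the largest estimate,

$$\langle f,h'\rangle\ge\langle f,h''\rangle-2\tau_\alpha.$$

Therefore $\mathrm{err}(f,h')\le\alpha+\tau_\alpha\le2\alpha$. ∎

### A.4 Proof of Lemma 7

For fixed $u>0$, the function $K(u,\cdot)$ decreases on $(0,u]$, vanishes at $u$, and increases afterwards. Let $u,y\in[\alpha,1+\alpha]$, and recall that $\alpha\le1/8$. If $u\ge y$, then $K(u,y)\le(1+\alpha)\ln(1+1/\alpha)\le L_\alpha$. If $u<y$, then $K(u,y)\le y-u\le1\le L_\alpha$. So $0\le K\le L_\alpha$ on this range.

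Parts 1 and 2 follow, since $u_f=\alpha$ wherever $f=h$, and $u_f=u_{f'}$ wherever $f=f'$.

For part 3, write $u=u_f$ and $\varphi=-h\phi$. We have $f=h(1+2\alpha-2u)$, so $f-\psi_y=-2h(u-y)$. The hypotheses become

$$\mathrm E[(u-y)\varphi]\ge\tau_\alpha/48,\qquad \mathrm E[u]\le10\alpha.$$

Clipping to an interval that contains $u$ cannot increase $K(u,\cdot)$. Using $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, we obtain pointwise

$$K(u,y')-K(u,y)\le-u\ln(1+\lambda\varphi)+\lambda y\varphi\le-\lambda(u-y)\varphi+\lambda^2u.$$

Taking expectations,

$$\Phi(f,y')-\Phi(f,y)\le-\frac{\lambda\tau_\alpha}{48}+10\alpha\lambda^2=-\frac{\tau_\alpha^2}{92160\,\alpha}\le-G_\alpha.\qquad\blacksquare$$

### A.5 Proof of Lemma 8

The choice (3) implies

$$\Delta T_\alpha\le\alpha,\qquad \Delta\le\frac{G_\alpha}{128L_\alpha},\qquad \kappa+8\Delta\le\frac{\tau_\alpha}{12}=\gamma.$$

The last inequality uses $G_\alpha\le\tau_\alpha/10^5$. An audit that begins at step $i$ executes its probes at steps $i$, $i+2$ and $i+4$. By Lemma 4(1) and (1), all three responses have slack $\gamma$ for $f_i$. So Lemma 5 applies with $f=f_i$.

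*Part 1.* If this audit accepts, every prediction is within $11\gamma<\tau_\alpha$ of its value under $f_i$. Since the rehearsal is good, $\mathrm{err}(f_i,h')\le2\alpha$. The offer is made at step $i+6$, and the next stage begins at step $i+8$. At either time the error is at most $2\alpha+8\Delta\le3\alpha$.

*Part 2.* The error of $h$ stays at most $8\alpha+\Delta T_\alpha\le9\alpha$ throughout the stage. Suppose the audit beginning at step $i$ rejects. By Lemma 5 and conclusion 1 of Lemma 6, the correction satisfies

$$\langle f_i-\psi_y,\phi\rangle\ge\gamma-\tau_\alpha/24=\tau_\alpha/24.$$

Lemma 7 then gives

$$\Phi(f_{i+6},y')\le\Phi(f_i,y)-G_\alpha+6\Delta L_\alpha\le\Phi(f_i,y)-G_\alpha/2.$$

The potential starts at no more than $8\alpha L_\alpha$ and is never negative. Since $N_\alpha G_\alpha/2>8\alpha L_\alpha$, there cannot be $N_\alpha$ rejections. ∎

### A.6 Proof of Theorem 9

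Throughout, $n$ is sufficiently large.

#### A.6.1 The Class

Choose powers of two $\ell$ and $w$ with

$$\log n\log\log n\le\ell<2\log n\log\log n,\qquad \frac{Q}{32\ell}<w\le\frac{Q}{16\ell}.$$

Then $w/\ell\to\infty$ and $\log w\le\ell$. Put $J=w/(16\ell)$, $M=wJ$ and $\tau'=160\tau$.

An example consists of an address of $O(\log n)$ bits and a vector $z\in\{-1,1\}^{n+w^2}$, all uniformly distributed. The address places the example in one of four regions or in a remainder. Each region is divided into equal cells, numbered from 0. The measures are the powers of two in the following ranges.

| Region | Measure | Number of cells |
|---|---|---|
| main | $m_0\in[2\epsilon,4\epsilon)$ | 1 |
| table | $m_1\in[8\tau'w,16\tau'w)$ | $M$ |
| pointer | $m_2\in[4\tau'\ell,8\tau'\ell)$ | $J$ |
| box | $m_2$ | $J$ |

Since $\tau Q\le\epsilon$, we have $m_1=O(\epsilon/\ell)$ and $m_2=O(\epsilon\ell/Q)$. Thus

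$$m_1+2m_2\le\alpha_*,\tag{4}$$

and the four regions fit in the domain.

For a sign string $y$ of length $d\le w^2$, define

$$\mathrm{Maj}_y(z)=\mathrm{sign}\Big(\sum_{j\le d}y_jz_j\Big),\qquad \chi_y(z)=\prod_{j:\,y_j=-1}z_j,$$

with $\mathrm{sign}(0)=1$. A sequence of targets is specified by:

- a *secret* $a\in\{-1,1\}^\ell$;
- *tables* $P^e$ for $e\in\mathbb Z$, each consisting of $w$ blocks of $w$ signs;
- *pointers* $\pi^u\in\{1,\ldots,w\}^\ell$ for $u\in\mathbb Z$, each encoded by $\ell\log w$ signs.

Let $e(u)=\lfloor uJ/M-1/2\rfloor$. The *key* $k^u\in\{-1,1\}^{\ell w}$ is the concatenation of the blocks of $P^{e(u)}$ named by $\pi^u$. The target $f_i$ equals

- $\chi_a$ on the main region;
- $\mathrm{Maj}_{P^e}$ on table cell $c$, where $e=\lfloor(i-c)/M\rfloor$;
- $\mathrm{Maj}_{\pi^u}$ on pointer cell $c$, and $\chi_{k^u}\mathrm{Maj}_a$ on box cell $c$, where $u=\lfloor(i-c)/J\rfloor$;
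- $1$ on the remainder.

Let $\mathcal C$ be the set of all functions that arise in this way. From one step to the next, at most one cell changes in each of the table, pointer and box regions. Hence

$$\mathrm{err}(f_i,f_{i+1})\le\frac{m_1}{M}+\frac{2m_2}{J}=O\Big(\frac{\tau\ell^3}{Q}\Big)\le\Delta.$$

We record two facts about this schedule.

**(F1)** At any time at most two values of $u$ are in use, one on an initial segment of the cells and one on the rest. So the first or the second half of the cells uses a single value of $u$.

**(F2)** While $u$ is in use, $P^{e(u)}$ occupies the whole first quarter or the whole last quarter of the table cells.

To see (F2), let $e=e(u)$. Since $2J\le M/4$, the value $u$ is in use only at times in

$$[uJ,(u+2)J)\subseteq[(e+\tfrac12)M,(e+\tfrac74)M).$$

Table cell $c$ holds $P^e$ at the times in $[eM+c,(e+1)M+c)$. So the first quarter works before time $(e+1)M$, and the last quarter works from then on.

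In particular, a target is determined by $i\bmod M$, the secret, two tables and two pointers. Thus $\log|\mathcal C|=O(w^2)$.

#### A.6.2 The Learner

Let $Z$ be a sum of $d$ independent uniform signs. By symmetry, $\mathrm E[\mathrm{Maj}_y(z)z_j]=y_j\,\mathrm E|Z|/d$. By Hölder's inequality,

$$\mathrm E|Z|\ge(\mathrm EZ^2)^{3/2}/(\mathrm EZ^4)^{1/2}\ge\sqrt d/2.$$

Suppose that $f=\mathrm{Maj}_y$ on a union $U$ of cells of measure at least $2\tau'\sqrt d$. Then the query $(\mathbb I_Uz_j,0)$ with tolerance $\tau'$ reveals $y_j$. If instead $f=\chi_k\mathrm{Maj}_y$ on $U$ and $k$ is known, we multiply the query by $\chi_k$.

The learner tries the four combinations of a half in (F1) and a quarter in (F2). For each combination it proceeds as follows.

1. It reads a pointer from that half of the pointer region.
2. It reads the $\ell$ blocks named by the pointer from that quarter of the table region.
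3. With the resulting key, it reads a candidate secret $a'$ from that half of the box region.
4. It queries $\chi_{a'}$, restricted to the main region, with threshold $\epsilon$.

The measures are large enough for these readings, since $m_1/4\ge2\tau'w$ and $m_2/2\ge2\tau'\ell\ge2\tau'\sqrt{\ell\log w}$. By (F1) and (F2), some combination yields $a'=a$. In step 4 the correlation is $m_0\ge2\epsilon$ if $a'=a$, and zero otherwise. As $\tau'\le\epsilon$, this identifies $a$. The number of queries is at most

$$4(\ell\log w+\ell w+\ell+1)\le16\ell w\le q.$$

The learner outputs $\chi_a$ on the main region and 1 elsewhere. By (4), its error is at most $\alpha_*$.

For scales $\alpha<5\epsilon$ we have $\tau\alpha/\alpha_*\le\tau'$, because $\alpha_*>\epsilon/32$. So this procedure works with the tolerance claimed. For $\alpha\ge5\epsilon$ the constant 1 suffices, since its error is at most $m_0+\alpha_*$. This proves property 1.

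For error parameters below $\alpha_*$, the target can be identified exactly with $\mathrm{poly}(n)$ queries of tolerance $1/\mathrm{poly}(n)$. First find $a$, and read each table and pointer cell separately. For each box cell, combine the corresponding pointer with each table found, and test the resulting function $\chi_k\mathrm{Maj}_a$ on that cell. By (F2) one of these keys is correct, and every incorrect key gives correlation zero. Thus $\mathcal C$ has a learner for all error parameters, and it is evolvable by Theorem 3(a).

#### A.6.3 Evolution Fails

Choose the secret, the tables and the pointers independently and uniformly. Let $p$ and $s$ bound the neighborhood and sample sizes. These bounds and $g$ are polynomial in $n$, hence $2^{o(\ell)}$. In particular $p\le2^\ell$. Put $\zeta=2^{-\ell/4}$.

Let $\bar f_i$ equal zero on the main and box regions, and equal $f_i$ elsewhere. The *blind process* runs the same evolution algorithm against $\bar f_0,\bar f_1,\ldots$, where a zero label means a fresh fair sign.

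The difference $f_i-\bar f_i$ is a sum of at most three *pieces*. One is $\chi_a$ restricted to the main region. The others have the form $\mathbb I_{U(i,u)}\chi_{k^u}\mathrm{Maj}_a$, where $U(i,u)$ is the union of the box cells that use $u$ at time $i$. A piece $F$ is *exposed* at step $i$ if some neighbor $r$ of $r_i$ has $|\langle r,F\rangle|>\zeta$. We first show that exposure is unlikely in the blind process.

*The main piece.* The possible main pieces are orthogonal and have norm at most 1. By Bessel's inequality, one representation has correlation of magnitude above $\zeta$ with at most $\zeta^{-2}$ of them. The blind process is independent of $a$. So at any given step the main piece is exposed with probability at most $p\zeta^{-2}2^{-\ell}=p2^{-\ell/2}$.

*A box piece.* Fix $u$, and put $e=e(u)$, $i_1=\max\{0,eM\}$ and $i_2=\max\{0,uJ\}$. Then $0\le i_2-i_1\le2M$. Condition on $a$, on the coins that $\mathrm{Neigh}$ uses at all steps, and on $r_{i_1}$. The table $P^e$ is still uniform, because no step of the blind process before $i_1$ involves it.

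Under this conditioning, each step chooses among at most $p$ successors determined by the current representation. Hence $r_{i_2}$ lies in a fixed set $W$ with

$$|W|\le p^{2M}\le2^{w^2/8}.$$

For $r\in W$, consider every possible sequence of selections from $r_{i_2}=r$. Together these generate at most $2Jp^{2J}\le2J\,2^{w/8}$ pairs $(i,r')$ with $i_2\le i<(u+2)J$ and $r'$ a neighbor at step $i$. Call a key $k$ *suspect for $r$* if

$$|\langle r',\mathbb I_{U(i,u)}\chi_k\mathrm{Maj}_a\rangle|>\zeta$$

for one of these pairs. For fixed $i$, the functions $\mathbb I_{U(i,u)}\chi_k\mathrm{Maj}_a$ are orthogonal as $k$ varies. So each pair contributes at most $\zeta^{-2}$ suspect keys.

Let $V(r)\subseteq\{-1,1\}^w$ be the set of blocks that occur in keys suspect for $r$. This set does not depend on $P^e$ or $\pi^u$, and

$$|V(r)|\le\ell\cdot2^{\ell/2}\cdot2J\,2^{w/8}\le2^{w/4}.$$

The probability that, for some $r\in W$, at least half of the $w$ blocks of $P^e$ lie in $V(r)$ is therefore at most

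$$2^{w^2/8}\cdot2^w\cdot\big(2^{-3w/4}\big)^{w/2}=2^{w-w^2/4}\le2^{-\ell}.$$

Suppose this does not happen, and condition further on $P^e$ and $r_{i_2}$. The pointer $\pi^u$ is still uniform, because no step before $i_2$ involves it. All $\ell$ blocks that it names lie in $V(r_{i_2})$ with probability at most $2^{-\ell}$. Exposure requires $k^u$ to be suspect for $r_{i_2}$, and hence requires this event. So the piece with index $u$ is ever exposed with probability at most $2\cdot2^{-\ell}$.

*Coupling.* Run the real and blind processes with the same secret, tables, pointers and neighborhood coins. Suppose they agree up to $r_i$, and no piece is exposed at step $i$. Then every neighbor $r$ has $|\langle f_i-\bar f_i,r\rangle|\le3\zeta$.

In either process, the empirical performances are determined by at most $ps$ independent signs. The means of corresponding signs differ by at most $3\zeta$. We can therefore couple the two selections to agree except with probability $3ps\zeta/2$.

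It follows that, except with probability

$$(g+1)\big(p2^{-\ell/2}+4\cdot2^{-\ell}\big)+\tfrac32\,gps\,\zeta=n^{-\omega(1)},$$

the two processes agree through $r_g$ and no piece is exposed at steps $0,\ldots,g$. Since $r_g$ is its own neighbor, the main region then contributes at most $\zeta$ to its performance. Thus

$$\mathrm{Perf}_{f_g}(r_g)\le1-m_0+\zeta\le1-2\epsilon+\zeta<1-\epsilon.$$

By averaging, the same probability bound holds for some fixed choice of secret, tables and pointers. This proves property 2. ∎

### A.7 Proof of Corollary 10

In each case we give a learner and apply Theorem 3(b). If $\tau_\alpha=\Omega(\alpha/B)$, that theorem gives drift $\Omega(\epsilon/(B^2\log(2/\epsilon)))$ after $O(B^2\log^2(2/\epsilon))$ generations. We use the fact that binary search with threshold queries estimates a correlation to within $2\tau_\alpha$.

*Conjunctions.* Take $\tau_\alpha=\alpha/2$. Query the constant 1 with threshold $-1+3\alpha/2$. If the answer is 0, then $\Pr[f=1]<\alpha$, and we output $-1$.

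Otherwise $f$ is satisfiable and has $k$ literals, where $2^{1-k}>\alpha$. Each of these literals, viewed as a $\pm1$ function, has correlation $2^{1-k}$ with $f$. Every other literal has correlation at most zero. Querying all literals with threshold $\alpha/2$ identifies $f$.

*Spherically symmetric distributions.* Take $\tau_\alpha=\alpha/(4\lceil\sqrt n\rceil)$. Two homogeneous hyperplanes disagree with probability equal to their angle divided by $\pi$. So if $\mathbf w$ is the unit normal of $f$, then $\langle f,\mathrm{sign}(x_k)\rangle=(2/\pi)\arcsin w_k$.

Estimate this quantity by $v_k$, and put $\hat w_k=\sin(\pi v_k/2)$. Then $\|\hat{\mathbf w}-\mathbf w\|_2\le\pi\tau_\alpha\sqrt n\le\alpha$. The hyperplane with normal $\hat{\mathbf w}$ has error at most $\arcsin(\alpha)/\pi\le\alpha$.

The controller can store all its queries and hypotheses as homogeneous hyperplanes or constants. Every function it integrates then depends only on the direction of $x$. Gaussian samples can therefore stand in for samples from $\mathcal D$.

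*Large margins.* Take $\tau_\alpha=\alpha\Gamma/16$. We use the projected gradient method of [5, 6]. Starting from $\psi=0$, estimate each $\langle f-\psi,x_k\rangle$ to within $\alpha\Gamma/4$, using queries for $f$ and samples for $\psi$.

If some estimate has magnitude at least $\alpha\Gamma/2$, add $(\alpha\Gamma/4)x_k$ to $\psi$ with the sign of that estimate, and clip to $[-1,1]$. This lowers $\mathrm E[(f-\psi)^2]$ by at least $(\alpha\Gamma/4)^2$. After at most $16/(\alpha\Gamma)^2$ updates the procedure stops, with $|\langle f-\psi,x_k\rangle|\le\alpha\Gamma$ for all $k$.

Wherever $f-\psi$ is nonzero, it has the sign of $\mathbf w\cdot x$. Hence

$$\Gamma\,\mathrm E|f-\psi|\le\mathrm E[(f-\psi)(\mathbf w\cdot x)]\le\alpha\Gamma.$$

Thus $\mathrm{sign}(\psi)$ has error at most $\alpha$. Polynomially many samples make all the estimates accurate with probability at least $1-\alpha$. ∎
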